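# The Classical Capacity of Quantum Jackson Networks with Overtaking and Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qubits sent through a network of queues decohere while they wait. Mandalapu and Jagannathan gave a formula for the classical capacity of a Jackson network with waiting time-dependent erasures, treating the waiting times of a qubit at different nodes as independent. We obtain the capacity region, with a strong converse, of every stable open Jackson network of single-server first-come-first-served queues. The noise may combine erasures with Pauli errors that share a least noisy axis. The receiver knows the order of the qubits and, for Pauli errors, their routes and waiting times.

We then determine exactly when the independence formula is right. For exponential erasures, it holds at all decoherence rates if and only if each entry node of the source is joined to every node by at most one walk. In all other networks we find the leading term of its error under fast decoherence, and that term is positive. In feed-forward networks whose routes have at most five nodes, the formula is a lower bound at every decoherence rate. In larger feed-forward networks it can be too small by an arbitrary factor. The main step is a converse to the Walrand–Varaiya theorem on overtake-free paths.

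## I. Introduction

A quantum network must store qubits at its intermediate nodes, and stored qubits lose coherence. A source that transmits faster therefore fills the buffers and degrades its own signal. The queue-channel model [2], [3] describes this trade-off by making the noise on a qubit a function of its waiting time.

Mandalapu and Jagannathan [1] extended the model to Jackson networks with erasures. Their main results (Theorems 5 and 6 of [1]) express the capacity as an average over routes, with independent exponential waiting times along each route. We call the resulting expression the *independence formula*. For exponential coherence times it becomes a sum of products, which [1] asserts for all feed-forward networks. No expression is given there for networks with loops.

The queue lengths of a stationary Jackson network are independent at a fixed time, but a qubit meets the queues at different times. After a long wait it leaves many qubits behind, and these may take another path and get in front of it. For this reason the independence formula can fail even in a feed-forward network. We give the capacity without the independence assumption, identify the networks for which the assumption is harmless, and study the sign and size of the error in the others.

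### A. Related Work and Contributions

The capacity of a single queue-channel is known for erasure and depolarizing noise [2], [3], and for Pauli-ordered unital noise [4].

Walrand and Varaiya [5] and Melamed [6] proved that sojourn times along an overtake-free path are independent. Walrand and Varaiya also suggested, on the basis of examples, that this condition may be necessary in single-class networks. Much of the work on overtaking concerns one three-node network:

- Simon and Foley [7] showed that its sojourn times are dependent.
- Kiessler et al. [8] showed numerically that their sum is not distributed as an independent sum.
- Foley and Kiessler [9] proved that the first and last sojourn times are positively correlated. See [10] for multiserver queues.

Negative dependence is known in closed networks [11].

Our contributions are as follows.

1. We give the capacity region of every stable open network, with a strong converse, for erasures combined with Pauli noise having a fixed least noisy axis (Theorem 3). The coding argument adapts [3], [4] and the method of König and Wehner [12].
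2. We prove that the overtake-free condition is necessary in single-class, single-server networks, even for the *total* delay to be distributed as an independent sum (Theorem 1). This gives the exact range of validity of the independence formula and its leading error (Theorem 4).
3. We prove that the total delay dominates the independent sum in convex order whenever deleting one visit splits the route into two overtake-free pieces (Theorem 2). When all routes have this form, the sign of the error follows at every decoherence rate (Theorem 5).
4. We construct feed-forward networks in which the formula is wrong by an arbitrary factor (Corollary 2), and an open feed-forward network with negatively correlated sojourn times (Proposition 1).

We know of no earlier proof of items 2–4. The tools are standard: time reversal [13], uniformization [14], the coupling of two networks through common clocks, and Harris's inequality [15].

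## II. Preliminaries & System Model

### A. The Network

There is a finite set $\mathcal I$ of nodes, a finite set of sources, and a destination $d$. Source $s$ emits qubits as an independent Poisson process of rate $\lambda_s>0$. Node $i$ is a single-server first-come-first-served queue with exponential service of rate $\mu_i$. Routing decisions are independent, with probabilities $a_{si}$, $a_{ij}$ and $a_{id}$. A *walk* is a sequence of nodes joined by links of positive probability, and it may have length zero. Cycles are allowed.

We assume that $d$ is reachable from every node and that the solution of
$$\xi_j=\sum_s\lambda_sa_{sj}+\sum_i\xi_ia_{ij}$$
satisfies $0<\xi_i<\mu_i$. Put $\rho_i=\xi_i/\mu_i$ and $\nu_i=\mu_i-\xi_i$. By Jackson's theorem [13], the queue-length process is positive recurrent, with stationary law
$$\pi(x)=\prod_i(1-\rho_i)\rho_i^{x_i}.$$

A *route* of $s$ is a sequence $\gamma=(i_1,\dots,i_l)$ with
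$$P_s(\gamma)=a_{si_1}a_{i_1i_2}\cdots a_{i_ld}>0.$$
For any sequence $\gamma$ of nodes, consider a *tagged* qubit that is made to follow $\gamma$ while all others are routed at random. Let $W_k$ be the duration of its $k$th visit, service included, and let $T=\sum_kW_k$. Let $x^0$ be the vector of untagged queue lengths when it enters, and $x^k$ that vector at the end of visit $k$. Unless stated otherwise $x^0\sim\pi$, and $\mathbb E_\gamma$ denotes expectation.

For comparison, let $W_k^\perp\sim\mathrm{Exp}(\nu_{i_k})$ be independent, with sum $T^\perp$.

### B. Noise and Codes

A qubit with route and waiting times $\omega=(\gamma,\mathbf w)$ undergoes the channel
$$\sigma\mapsto\eta(\omega)\Phi_\omega(\sigma)+(1-\eta(\omega))|e\rangle\langle e|.$$
Here $|e\rangle$ is orthogonal to the qubit space. The Pauli channel $\Phi_\omega$ multiplies the three Bloch coordinates by $t_1(\omega),t_2(\omega),t(\omega)$, where $|t_1|,|t_2|\le t$. All these functions are measurable. Given the evolution of the queues, the channels act as a tensor product. With $h$ the binary entropy, put
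$$\chi(\omega)=\eta(\omega)\Big[1-h\Big(\frac{1+t(\omega)}2\Big)\Big].$$

The models of [1] have $\Phi_\omega=\mathrm{id}$. In the *repeater-assisted* model $\eta=\prod_kq(w_k)$, and in the *repeater-less* model $\eta=q(\sum_kw_k)$. For *exponential erasures*, $q(w)=e^{-\kappa w}$ and the two coincide. *Exponential depolarization* means $\eta=1$ and $t_1=t_2=t=e^{-\kappa\sum_kw_k}$.

The network starts empty. For a horizon $\tau$, source $s$ encodes one of $\lceil2^{R_s\tau}\rceil$ equally likely messages into a possibly entangled state of its first $\lfloor\lambda_s\tau\rfloor$ qubits. The sources have independent messages and share no entanglement. They neither observe the queues nor control the emission times.

The destination knows the source of each qubit and its position in the codeword. As in [3], [4], it also knows $\omega$, although our decoder for pure erasures does not use it. A rate vector is achievable if the error probability can be made to vanish as $\tau\to\infty$. The capacity region is the closure of the set of achievable vectors.

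### C. Types of Routes

**Definition 1.** Suppose that $\gamma$ has distinct nodes. A *bypass* of length $r$ is a walk $v_0,\dots,v_r$ with $v_0=i_j$, $v_r=i_k$ and $k\ge j+2$, whose inner nodes lie outside $\gamma$. A sequence is *overtake-free* if its nodes are distinct and it has no bypass.

**Definition 2.** A sequence $\gamma$ is *nearly overtake-free* if, for some $k$, each of $(i_1,\dots,i_{k-1})$ and $(i_{k+1},\dots,i_l)$ is empty or overtake-free.

A pair of distinct nodes is always overtake-free. Hence every sequence of at most five distinct nodes is nearly overtake-free.

## III. Building Blocks: One Visit and One Route

### A. One Visit

Let a visit to node $i$ begin in state $x$, last for time $W$, and end in state $y$. Given $x$ and $W=w$, the $x_i$ qubits in front of the tagged one leave at independent uniform times in $[0,w]$. The other nodes work as usual, and $y_i$ counts the arrivals to $i$ during the visit. Let $P_{i,w}(x,\cdot)$ be the resulting law of $y$, and set
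$$K_{i,w}(x,y)=\mu_ie^{-\mu_iw}\frac{(\mu_iw)^{x_i}}{x_i!}\,P_{i,w}(x,y).$$
By the Markov property, $\mathbf W=(W_1,\dots,W_l)$ has density
$$f_\gamma(\mathbf w)=\pi K_{i_1,w_1}\cdots K_{i_l,w_l}\mathbf 1. \tag{1}$$

Let $\pi_{i,w}$ be $\pi$ with its $i$th factor replaced by the Poisson law of mean $\xi_iw$. The *reversed network* is obtained by reversing all traffic flows and keeping the service rates. It has the same $\xi$ and $\pi$.

**Lemma 1.** *Let $x\sim\pi$.*

*(a) $W\sim\mathrm{Exp}(\nu_i)$. Given $W=w$, each of $x$ and $y$ has law $\pi_{i,w}$.*

*(b) $P_{i,w}(x,\cdot)$ is stochastically increasing in $x$.*

*(c) The triple $(y,W,x)$ has the law that $(x,W,y)$ has in the reversed network.*

*Proof.* See Appendix VI-A. Parts (a) and (c) are forms of the classical arrival and reversal theorems. ∎

It follows that $x^k\sim\pi$ and $W_k\sim\mathrm{Exp}(\nu_{i_k})$ for every $k$. Moreover, given $x^k$, the vector $(W_k,\dots,W_1)$ is independent of the future. Its conditional law is that of the waiting times along $(i_k,\dots,i_1)$ in the reversed network started from $x^k$.

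### B. One Route

To each $\gamma$ that is not overtake-free we attach an integer $m_\gamma$ and a number $b_\gamma>0$. If $\gamma$ repeats a node, put $m_\gamma=l$ and
$$b_\gamma=\Big(\prod_{n=1}^l\mu_{i_n}\Big)\Big[\prod_{v\in\{i_1,\dots,i_l\}}(1-\rho_v)-\prod_{n=1}^l(1-\rho_{i_n})\Big]. \tag{2}$$
Otherwise let $r$ be the least length of a bypass, and put $m_\gamma=l+r$ and
$$b_\gamma=\Big(\prod_{n=1}^l\nu_{i_n}\Big)\sum\binom{r+k-j-2}{r}\,\xi_{i_j}\prod_{n=1}^ra_{v_{n-1}v_n}\prod_{n=1}^{r-1}\nu_{v_n}. \tag{3}$$
The sum runs over all bypasses $i_j=v_0,\dots,v_r=i_k$ of length $r$.

**Theorem 1.** *The following are equivalent:*

*(i) $\gamma$ is overtake-free;*

*(ii) $W_1,\dots,W_l$ are independent;*

*(iii) $T$ and $T^\perp$ have the same law.*

*If they fail, then as $\kappa\to\infty$,*
$$\mathbb E_\gamma e^{-\kappa T}-\prod_{n=1}^l\frac{\nu_{i_n}}{\nu_{i_n}+\kappa}=(b_\gamma+o(1))\,\kappa^{-m_\gamma}. \tag{4}$$

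*Proof.* The implication (i)⇒(ii) is due to [5], [6]. For (4), we couple two networks that differ only in the queue just left by the tagged qubit. We then count the shortest sequences of events in which the difference gets in front of that qubit. Appendix VI-B gives the full proof. ∎

For nearly overtake-free routes, the comparison extends to all convex functions.

**Theorem 2.** *If $\gamma$ is nearly overtake-free, then $\mathbb E_\gamma\varphi(T)\ge\mathbb E\varphi(T^\perp)$ for every convex $\varphi$ for which the expectations exist.*

*Proof.* See Appendix VI-C. ∎

In view of [9], one might expect all the waiting times to be positively correlated. This is false, even for a route covered by Theorem 2.

**Proposition 1.** *Take four nodes with $\mu_1=\mu_3=\alpha$ and $\mu_2=\mu_4=\beta\ne\alpha$. Feed each of nodes 1 and 2 by a source of rate $\lambda$, and let*
$$a_{12}=a_{23}=a_{34}=\varepsilon,\qquad a_{13}=a_{24}=a_{3d}=1-\varepsilon,\qquad a_{4d}=1.$$
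*On the route $(1,2,3,4)$,*
$$\lim_{\lambda\downarrow0}\ \lim_{\varepsilon\downarrow0}\ \lambda^{-2}\operatorname{Cov}(W_1,W_4)=-\frac{(\alpha-\beta)^2}{(\alpha+\beta)^6}<0.$$

*Proof.* See Appendix VI-D. ∎

*Remarks:* As $\kappa\to0$, we have $\kappa^{-2}\operatorname{Cov}(e^{-\kappa W_1},e^{-\kappa W_4})\to\operatorname{Cov}(W_1,W_4)$. So if only nodes 1 and 4 have noisy memories, independence can overestimate the survival probability on this route.

## IV. Classical Capacity of an Open Quantum Jackson Network

Define the independence formula by
$$C_s^\perp=\lambda_s\sum_\gamma P_s(\gamma)\,\mathbb E\,\chi(\gamma,\mathbf W^\perp).$$
For erasures this is the expression of Theorems 5 and 6 of [1], including the factor $\lambda_s$ that appears in their corollary. For exponential erasures it equals
$$\lambda_s\sum_\gamma P_s(\gamma)\prod_n\frac{\nu_{i_n}}{\nu_{i_n}+\kappa}.$$

**Definition 3.** Source $s$ has *unique walks* if, whenever $a_{si}>0$, there is at most one walk from $i$ to each node of $\mathcal I$.

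### A. Main Results

**Theorem 3.** *For every network and noise model of Section II, the capacity region is $\prod_s[0,C_s]$, where*
$$C_s=\lambda_s\sum_\gamma P_s(\gamma)\int\chi(\gamma,\mathbf w)\,f_\gamma(\mathbf w)\,d\mathbf w\quad\text{bits/sec}$$
*and $f_\gamma$ is given by (1). Product states and product measurements achieve it. If $R_s>C_s$, the probability of decoding the message of $s$ correctly tends to zero.*

The next theorem determines when $C_s=C_s^\perp$.

**Theorem 4.** *If $s$ has unique walks, then $C_s=C_s^\perp$ for every noise model of Section II. Otherwise some route of $s$ is not overtake-free. Let $m$ be the least value of $m_\gamma$ over such routes, and let*
$$b=\sum_{\gamma:\,m_\gamma=m}P_s(\gamma)\,b_\gamma>0.$$
*Then the following hold.*

*(a) For exponential erasures,*
$$C_s-C_s^\perp=\lambda_sb\,\kappa^{-m}+O(\kappa^{-m-1})\qquad(\kappa\to\infty),$$
*and $C_s\ne C_s^\perp$ for all $\kappa$ outside a discrete subset of $(0,\infty)$.*

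*(b) For exponential depolarization, $C_s>C_s^\perp$ for all large $\kappa$.*

*(c) For repeater-less erasures with $q(w)=\mathbf 1\{w\le u\}$, the difference $C_s-C_s^\perp$ is positive for some $u$ and negative for others.*

By (c), the independence formula is in general neither achievable nor an upper bound. Under the hypothesis of Theorem 2, however, it is achievable for convex noise laws.

**Theorem 5.** *Suppose that every route of $s$ is nearly overtake-free. Then $C_s\ge C_s^\perp$ for repeater-less erasures with convex $q$. If in addition $s$ does not have unique walks, then $C_s>C_s^\perp$ at every $\kappa>0$, for both exponential erasures and exponential depolarization.*

*Proof.* Theorem 3 is proved in Appendix VI-E, and Theorems 4 and 5 in Appendix VI-F. ∎

*Remarks:* Theorem 5 covers every feed-forward network whose routes have at most five nodes. It also covers a line of queues that splits into parallel lines of any lengths and then merges again.

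The smallest example is the network of [7], with one source of rate $\lambda$ and
$$a_{s1}=1,\qquad a_{12}=\delta,\qquad a_{13}=1-\delta,\qquad a_{23}=a_{3d}=1,\qquad 0<\delta<1. \tag{5}$$
For exponential erasures, its capacity exceeds the formula of [1] at every $\kappa>0$, and
$$C_s-C_s^\perp=\lambda^2\delta(1-\delta)\,\nu_1\nu_2\nu_3\,\kappa^{-4}+O(\kappa^{-5}).$$

The following bounds need no assumption on the topology.

**Corollary 1.** *Let $\bar T_\gamma=\sum_n1/\nu_{i_n}$. For exponential erasures,*
$$\lambda_s\sum_\gamma P_s(\gamma)\,e^{-\kappa\bar T_\gamma}\ \le\ C_s\ \le\ \lambda_s\sum_\gamma\frac{P_s(\gamma)}{1+\kappa\bar T_\gamma}.$$

The ratio $C_s/C_s^\perp$, on the other hand, is unbounded.

**Corollary 2.** *For exponential erasures at any rate $\kappa>0$ and for any $A>0$, there is a feed-forward network with a source $s$ such that $C_s>A\,C_s^\perp$.*

*Proof.* See Appendix VI-G for both corollaries. ∎

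## V. Concluding Remarks

We have determined the capacity region of open quantum Jackson networks under erasures and Pauli noise with a fixed least noisy axis. The independence formula is valid for all such noise exactly when the source has unique walks. In every other network it is too small under fast exponential decoherence.

Two questions remain open here. We have not proved Theorem 2 for arbitrary routes, so we do not know whether $C_s\ge C_s^\perp$ holds for exponential erasures in every network and at every $\kappa$. Proposition 1 shows that a proof cannot rest on pairwise positive correlation. Non-unital qubit noise, such as amplitude damping, is also outside our results.

## VI. Appendix

We drive the network by independent Poisson clocks. Each link $(s,j)$ has a clock of rate $\lambda_sa_{sj}$, whose ticks add a qubit to $j$. Each link $(i,j)$ with $j\in\mathcal I\cup\{d\}$ has a clock of rate $\mu_ia_{ij}$. Its ticks, called *ticks at $i$*, move the first qubit of queue $i$, if there is one, to $j$. When the tagged qubit is served, it goes to its prescribed next node instead.

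If two networks without a tagged qubit share their clocks and start from $x\le x'$, then they stay ordered. Every move made in the smaller one is also made in the larger.

The total clock rate is $\Lambda=\sum_s\lambda_s+\sum_i\mu_i$. Let $N$ be the number of ticks until the tagged qubit leaves. The tick times are independent of the sequence of links that tick, so, as in [14],
$$\mathbb E\,e^{-\kappa T}=\mathbb E\,z^N,\qquad z=\frac{\Lambda}{\Lambda+\kappa}. \tag{6}$$

### A. Proof of Lemma 1

The coordinate $x_i$ is geometric and independent of the others. So each tick at $i$ independently serves an untagged qubit with probability $\rho_i$, and otherwise ends the visit.

We may therefore construct the visit as follows. Run an auxiliary network on $\mathcal I\setminus\{i\}$ from its product law $\pi_{-i}$. In it, node $i$ emits a Poisson stream of rate $\xi_i$ and absorbs everything sent to it. Stop at an independent time $W\sim\mathrm{Exp}(\nu_i)$. Then $x_i$ is the number of emissions and $y_i$ is the number of absorptions. This proves (a) for $W$ and $x$.

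Merge the sources and the destination into one vertex $0$, and let $\phi_{uv}$ be the stationary flow from $u$ to $v$. In state $n$ of the auxiliary network, a move labelled $(u,v)$ has rate $\phi_{uv}g_u(n)$, where
$$g_0=g_i=1,\qquad g_u(n)=\mathbf 1\{n_u>0\}/\rho_u\quad(u\ne0,i).$$
If this move leads to $n'$, then
$$\pi_{-i}(n)g_u(n)=\pi_{-i}(n')g_v(n').$$
The total rate $\sum_ug_u(n)\sum_v\phi_{uv}$ does not change when $\phi$ is transposed, because flow is conserved at each vertex. Hence a labelled path on $[0,w]$ has the same density as its reversal has under the transposed flows. Reversal exchanges emissions with absorptions. This proves (c), and (a) for $y$ follows.

For (b), let $x\le x'$. Use the same clocks off node $i$, and obtain the $x_i'$ uniform emissions by adding independent ones to the $x_i$ emissions. The queues off $i$ stay ordered, and every arrival to $i$ in the smaller network also occurs in the larger. ∎

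### B. Proof of Theorem 1

Clearly (ii) implies (iii), and (4) is incompatible with (iii). It therefore suffices to prove (i)⇒(ii), and to prove (4) when (i) fails.

*Repeated nodes.* We always have $N\ge l$. Equality holds exactly when all nodes of $\gamma$ are initially empty and the first $l$ ticks are at $i_1,\dots,i_l$, in this order. By (6),
$$\kappa^l\,\mathbb E_\gamma e^{-\kappa T}\longrightarrow\prod_n\mu_{i_n}\prod_{v\in\{i_1,\dots,i_l\}}(1-\rho_v).$$
Since $\nu_i=\mu_i(1-\rho_i)$, this gives (4) with the constant (2). From now on the nodes of $\gamma$ are distinct.

*A coupling.* Fix $j<l$. Start two copies $X\le Y$ of the network at the beginning of visit $j+1$. They share their clocks, and their initial states differ only at $i_j$. Regard the units of $Y-X$ as *tokens*. Let $M$ be the event that the tagged qubit arrives at a node holding a token.

Until this happens, the tagged qubit has the same node and the same position in both copies. A tick at its node has the same effect in both, so it moves no token. A tick at another node $v$ moves one token if $X_v=0<Y_v$, and otherwise leaves $Y-X$ unchanged. In particular, outside $M$ the two copies have identical waiting times.

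We claim that on $M$ some token traverses a bypass before the meeting. Consider the first time that a token enters a node $i_k$ which the tagged qubit has not yet reached. Let $i_n$ be the previous node of $\gamma$ on this token's walk. Suppose that the tagged qubit was making visit $g$ when the token left $i_n$.

We have $n\ne g$, because tokens do not leave the tagged qubit's node. We cannot have $n>g$, by the choice of the first time. So $n<g<k$, and the token's walk from $i_n$ to $i_k$ is a bypass.

*No bypass.* In this case $M$ is impossible. Thus the law of $(W_{j+1},\dots,W_l)$ given $x^j$ does not depend on $x^j_{i_j}$. By Lemma 1(a), the other coordinates of $x^j$ are independent of $W_j$. Hence $W_j$ is independent of $(W_{j+1},\dots,W_l)$ for every $j$, which proves (ii).

*Shortest bypass of length $r$.* Put $c_j=\nu_{i_j}/(\nu_{i_j}+\kappa)$ and $L_j=\mathbb E_\gamma e^{-\kappa(W_j+\dots+W_l)}$. Direct integration gives
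$$\int_0^\infty\nu_{i_j}e^{-(\nu_{i_j}+\kappa)w}\,\pi_{i_j,w}\,dw=c_j\,\pi',$$
where $\pi'$ is $\pi$ with $\rho_{i_j}$ replaced by $\rho'=\xi_{i_j}/(\mu_{i_j}+\kappa)$.

Start the coupling from $X\sim\pi'$ and $Y\sim\pi$. Couple the coordinates at $i_j$ monotonically and independently of the rest. Lemma 1(a) and (6) give
$$L_j=c_j(L_{j+1}+D_j),\qquad D_j=\mathbb E\big[(z^{N_X}-z^{N_Y})\mathbf 1_M\big].$$
Since $L_l=c_l$, it follows that
$$L_1-c_1\cdots c_l=\sum_{j<l}c_1\cdots c_j\,D_j. \tag{7}$$

Let $n_j=l-j+r$. On $M$, each copy needs $l-j$ ticks to serve the tagged qubit, and at least $r$ other ticks move tokens before the meeting. Copy $Y$ needs at least one more tick, to serve a qubit found in front at the meeting. So $N_X\ge n_j$ and $N_Y\ge n_j+1$ on $M$. Therefore
$$\big|D_j-z^{n_j}\,\mathbb P(M,\,N_X=n_j)\big|\le z^{n_j+1}. \tag{8}$$

On the event $\{M,\,N_X=n_j\}$ there are only $r$ token moves, so they trace a shortest bypass $i_j=v_0,\dots,v_r=i_k$. For a given such bypass, the event occurs exactly when the following three conditions hold.

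- Initially $Y_{i_j}>0$, and $X$ is empty at $v_0,\dots,v_{r-1}$ and at $i_{j+1},\dots,i_l$.
- The first $n_j$ ticks interleave the $r$ links of the bypass, in order, with ticks at $i_{j+1},\dots,i_l$, in order.
- All the bypass ticks precede the tick at $i_{k-1}$.

There are $\binom{r+k-j-2}{r}$ such interleavings. Different bypasses or interleavings give disjoint events, each of probability
$$\Lambda^{-n_j}(\rho_{i_j}-\rho')\,\mu_{i_j}\prod_{n=1}^ra_{v_{n-1}v_n}\prod_{n=1}^{r-1}\nu_{v_n}\prod_{n=j+1}^l\nu_{i_n}.$$
As $\kappa\to\infty$, we have $\rho'\to0$, $\kappa z\to\Lambda$ and $\kappa c_n\to\nu_{i_n}$. Substituting in (7) and (8) proves (4) with the constant (3). ∎

### C. Proof of Theorem 2

**Lemma 2.** *If $\gamma$ is overtake-free, then $T$ is stochastically increasing in the initial state.*

*Proof.* Let $Z_k$ be the set of nodes from which some walk reaches $\{i_{k+1},\dots,i_l\}$ without visiting $i_k$. Thus $i_k\notin Z_k$, and $i_{k+1}\in Z_k$ for $k<l$. A node with a link into $Z_k$ lies in $Z_k\cup\{i_k\}$.

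Suppose that a walk from $i_k$ to $\{i_{k+2},\dots,i_l\}$ avoided $i_{k+1}$. Two of its successive visits to $\gamma$ would then have indices at most $k$ and at least $k+2$, respectively, and so would form a bypass. Hence $Z_{k+1}\subseteq Z_k$, and in particular $i_1,\dots,i_k\notin Z_k$.

Run two copies from $X\le Y$ with common clocks. We show that, while the tagged qubit of $X$ makes visit $k$, the following statements hold.

1. The tagged qubit of $Y$ is making visit $k$ or an earlier one.
2. $X\le Y$ on $Z_k$.
3. $n_X\le n_Y$. Here $n_X$ and $n_Y$ count the qubits in front of the tagged one at $i_k$. If the tagged qubit of $Y$ has not yet arrived, $n_Y$ counts all qubits at $i_k$.

They hold initially. External arrivals and ticks in $Z_k$ preserve them, by the usual monotonicity. Ticks outside $Z_k\cup\{i_k\}$ do not affect $Z_k$ or $n_X$, and cannot decrease $n_Y$. A tick at $i_k$ with $n_X>0$ moves an untagged qubit along the same link in both copies, and so preserves all three statements.

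A tick at $i_k$ with $n_X=0$ ends visit $k$ in $X$. The statements then hold for $k+1$, because $Z_{k+1}\cup\{i_{k+1}\}\subseteq Z_k$. By the first statement, $T_X\le T_Y$. ∎

We use two standard facts. Harris's inequality [15] says that bounded increasing functions of independent variables have nonnegative covariance.

For the second, call an integrable pair $(U,V)$ *positively dependent* if
$$\mathbb P(U>u,V>v)\ge\mathbb P(U>u)\,\mathbb P(V>v)\quad\text{for all }u,v.$$
Then $U+V$ dominates, in convex order, the sum of independent copies of $U$ and $V$. Indeed, the two sums have equal means, and
$$(U+V-c)^+=\int\mathbf 1\{U>u\}\,\mathbf 1\{V>c-u\}\,du.$$

Now write $T=U+W+V$. Here $W$ is the duration of the visit deleted in Definition 2, and $U$ and $V$ are the times spent before and after it. Let this visit be to node $i$, with initial state $x$ and final state $y$.

Let $f$ and $g$ be bounded and increasing. By Lemma 2, $G(y)=\mathbb E[g(V)\mid y]$ is increasing. Definition 1 is invariant under reversal, so Lemma 1(c) and Lemma 2 show that $F(x)=\mathbb E[f(U)\mid x]$ is increasing as well. By Lemma 1(b), so is $P_{i,w}G$. Since $\pi_{i,w}$ is a product law, Harris's inequality and Lemma 1(a) give
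$$\mathbb E[f(U)g(V)\mid W=w]=\pi_{i,w}(F\cdot P_{i,w}G)\ \ge\ \pi_{i,w}(F)\,\pi_{i,w}(G).$$

Thus $U$ and $V$ are positively dependent given $W$. Replacing them by conditionally independent versions $U'$ and $V'$ lowers $T$ in convex order.

Both conditional laws increase stochastically with $w$, because $\pi_{i,w}$ does. Using quantile functions, we may take $U'$ and $V'$ to be increasing functions of $(W,S_1)$ and $(W,S_2)$, where $S_1,S_2$ are independent uniform variables. By Harris's inequality, the pairs $(U'+W,V')$ and $(U',W)$ are positively dependent.

Hence $T$ dominates the sum of independent copies of $U$, $W$ and $V$. By Theorem 1, applied to the two pieces, this sum has the law of $T^\perp$. ∎

### D. Proof of Proposition 1

For a fixed sequence $\gamma$, the law of $\mathbf W$ is continuous in the routing probabilities. This is because $\pi$ is continuous in them and the tagged qubit leaves after finitely many ticks. The marginals are exponential with converging rates, so covariances converge too. We may therefore put $\varepsilon=0$. The untagged traffic then forms two separate tandems, $1\to3$ and $2\to4$.

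By Lemma 1, $W_2\sim\mathrm{Exp}(\beta-\lambda)$ and $W_3\sim\mathrm{Exp}(\alpha-\lambda)$ are independent. Given $W_2=u$ and $W_3=v$, the coordinates of $x^2$ are independent. They are Poisson with means $\lambda u$ and $\lambda v$ at nodes 2 and 3, and stationary at nodes 1 and 4.

Consider a two-node tandem with arrival rate $\lambda$ and both service rates $\alpha$. Start its first queue from $\mathrm{Poisson}(\lambda v)$, and its second independently from the stationary law. Let $\psi_\alpha(v,u)$ be the mean length of the second queue at time $u$, minus the stationary mean.

To obtain $W_4$, run the tandem $2\to4$ from $x^2$ for time $v$. To obtain $W_1$, run the reversed tandem $3\to1$ from $x^2$ for time $u$. Given $(u,v)$, these two experiments are independent. Hence
$$\operatorname{Cov}(W_1,W_4)=\frac1{\alpha\beta}\,\mathbb E\big[\psi_\alpha(W_3,W_2)\,\psi_\beta(W_2,W_3)\big].$$

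Let $e_n(u)$ be the increase in the mean of the second queue when the first starts with $n+1$ qubits instead of $n$. The coupling has a single token, so $0\le e_n\le1$. As $\lambda\to0$, the token is alone with probability tending to one when $n=0$. Thus $e_0(u)\to\alpha ue^{-\alpha u}$. Summation by parts gives
$$\psi_\alpha(v,u)=\sum_{n\ge0}e_n(u)\Big[\mathbb P(\mathrm{Poisson}(\lambda v)>n)-(\lambda/\alpha)^{n+1}\Big].$$
Consequently $|\psi_\alpha|/\lambda\le v+1/(\alpha-\lambda)$, and
$$\psi_\alpha(v,u)/\lambda\longrightarrow(v-1/\alpha)\,\alpha ue^{-\alpha u}.$$

By dominated convergence, the required limit is
$$\int_0^\infty\Big(u-\frac1\beta\Big)u\,\beta e^{-(\alpha+\beta)u}\,du\ \int_0^\infty\Big(v-\frac1\alpha\Big)v\,\alpha e^{-(\alpha+\beta)v}\,dv=\frac{\beta-\alpha}{(\alpha+\beta)^3}\cdot\frac{\alpha-\beta}{(\alpha+\beta)^3}.$$
∎

### E. Proof of Theorem 3

*A law of large numbers.* Let $\omega_j$ be the route and waiting times of the $j$th qubit of $s$. For bounded measurable $f$, we claim that almost surely
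$$\frac1n\sum_{j\le n}f(\omega_j)\longrightarrow\bar f:=\sum_\gamma P_s(\gamma)\,\mathbb E_\gamma f(\gamma,\mathbf W). \tag{9}$$

The times at which the network empties cut its evolution into i.i.d. cycles of finite mean length $\ell$. Each qubit enters and leaves within one cycle. Let $g(x)$ be the mean of $f$ for a qubit of $s$ that finds state $x$, so that $\pi(g)=\bar f$. By the strong Markov property and the Poisson compensation formula, the mean sum of $f$ over one cycle is
$$\lambda_s\,\mathbb E\int_{\text{cycle}}g(x(u))\,du=\lambda_s\ell\,\bar f.$$
The mean number of qubits of $s$ in a cycle is $\lambda_s\ell$. The renewal-reward theorem now gives (9).

Below, $n=\lfloor\lambda_s\tau\rfloor$ and $J$ is the number of messages of $s$. Let $B_j$ indicate that qubit $j$ is not erased. Note that $C_s=\lambda_s\bar\chi$.

*Achievability:* Use a uniformly random binary code, and prepare and measure each qubit along the third Bloch axis. An unerased bit is flipped with probability $(1-t(\omega_j))/2$. The information density is
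$$\imath=\sum_{j:\,B_j=1}\log_2\big(1\pm t(\omega_j)\big),$$
with the minus sign for flipped bits.

Given the queues, the contributions of the qubits are independent, with means $\chi(\omega_j)$ and uniformly bounded variances. So $\imath/n\to\bar\chi$ in probability, by (9). Threshold decoding has average error at most
$$\mathbb P(\imath\le\log_2J+n\epsilon)+2^{-n\epsilon}.$$
This vanishes if $R_s<C_s$ and $\epsilon$ is small. For pure erasures, this decoder does not use $\omega_j$. A union bound handles all sources together.

*Upper bound:* Fix $p>1$ and put $p'=p/(p-1)$. Let $h_p(\omega)$ be the Rényi entropy of order $p$ of the distribution $(1\pm t(\omega))/2$. Every output of $\Phi_\omega$ has Bloch radius at most $t(\omega)$, and so has Schatten $p$-norm at most $2^{-h_p(\omega)/p'}$.

King [16] proved that, for all $p\ge1$, the maximal output $p$-norm is multiplicative for the tensor product of a unital qubit channel with any channel.

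Reveal the queues and all erasure patterns to the decoder. The outputs of the other sources are then independent of the message of $s$, and can be absorbed into the measurement. Let $k=\sum_jB_j$, and let $\sigma_a$ be the state of the $k$ unerased qubits under message $a$. King's theorem gives
$$\|\sigma_a\|_p\le2^{-\sum_jB_jh_p(\omega_j)/p'}.$$
A measurement $\{E_a\}$ satisfies $\|E_a\|_{p'}\le(\operatorname{tr}E_a)^{1/p'}$ and $\sum_a\operatorname{tr}E_a=2^k$. By Hölder's inequality and concavity,
$$\frac1J\sum_a\operatorname{tr}(E_a\sigma_a)\le\Big(J^{-1}\,2^{\sum_jB_j(1-h_p(\omega_j))}\Big)^{1/p'}. \tag{10}$$

By (9) and conditional independence, $n^{-1}\sum_jB_j(1-h_p(\omega_j))$ converges in probability to $\overline{\eta(1-h_p)}$. This constant tends to $\bar\chi$ as $p\downarrow1$. If $R_s>C_s$, we can therefore choose $p$ so that the right side of (10) tends to zero in probability. The left side is at most one, so its expectation tends to zero. ∎

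### F. Proofs of Theorems 4 and 5

We first check that $s$ has unique walks if and only if all its routes are overtake-free. A repeated node or a bypass gives two walks from the first node of a route to a common node.

Conversely, suppose that two walks lead from an entry node $i$ to the same node. If a cycle is reachable from $i$, then some route repeats a node. If not, the two walks contain distinct branches with common endpoints and disjoint inner nodes. At least one branch has an inner node. Extend that branch to a route. By acyclicity, the other branch is a bypass of it.

*Proof of Theorem 4.* If $s$ has unique walks, then Theorems 1 and 3 give $C_s=C_s^\perp$.

Otherwise, draw the route from $P_s$ and put
$$\Delta(\kappa)=\mathbb Ee^{-\kappa T}-\mathbb Ee^{-\kappa T^\perp}.$$
On each route, both Laplace transforms are probability generating functions in $z$. For $T$ this is (6). For $T^\perp$ it follows from
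$$\frac{\nu}{\nu+\kappa}=\frac{(\nu/\Lambda)z}{1-(1-\nu/\Lambda)z}.$$

By Theorem 1, their difference is zero on overtake-free routes. On any other route it has lowest term $b_\gamma(z/\Lambda)^{m_\gamma}$. Averaging over routes shows that $\Delta$ is a power series in $z$ with coefficients in $[-1,1]$ and lowest term $b(z/\Lambda)^m$. This gives the expansion in (a). The zeros of a nonzero power series in the unit disc are isolated, which completes (a).

For (b), use the expansion
$$1-h\Big(\frac{1+t}2\Big)=\frac1{\ln2}\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)}.$$
For exponential depolarization it gives
$$C_s-C_s^\perp=\frac{\lambda_s}{\ln2}\sum_{n\ge1}\frac{\Delta(2n\kappa)}{2n(2n-1)}. \tag{11}$$
By (a), every term is positive when $\kappa$ is large.

For (c), the variables $T$ and $T^\perp$ have the same finite mean by Lemma 1, and different laws by (a). So the function
$$u\mapsto\mathbb P(T\le u)-\mathbb P(T^\perp\le u)$$
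is continuous, is not identically zero, and has integral zero. It therefore takes both signs. This function equals $(C_s-C_s^\perp)/\lambda_s$. ∎

*Proof of Theorem 5.* Averaging Theorem 2 over routes proves the first claim. Next,
$$\Delta(\kappa)=\kappa^2\int_0^\infty e^{-\kappa u}\big[\mathbb E(u-T)^+-\mathbb E(u-T^\perp)^+\big]\,du.$$
The bracket is continuous, and it is nonnegative by Theorem 2. Without unique walks it is not identically zero, by Theorem 4(a). So $\Delta(\kappa)>0$ for every $\kappa>0$. This proves the claim for erasures, and (11) proves it for depolarization. ∎

### G. Proofs of Corollaries

*Proof of Corollary 1.* The lower bound is Jensen's inequality. For the upper bound, write $T$ as the convex combination of the variables $\bar T_\gamma\nu_{i_n}W_n$ with weights $1/(\bar T_\gamma\nu_{i_n})$. Each of these variables is exponential with mean $\bar T_\gamma$. Convexity gives $\mathbb E_\gamma e^{-\kappa T}\le1/(1+\kappa\bar T_\gamma)$. ∎

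*Proof of Corollary 2.* By Theorem 5, network (5) has a ratio $c=C_s/C_s^\perp>1$ at the given $\kappa$. Choose $n$ with $c^n>A$. Take $n$ copies of this network, each with its own source, and let $s$ be the source of the first copy.

A qubit leaving copy $g<n$ enters copy $g+1$ with probability $\varepsilon$. Otherwise it goes to $d$ through a separate line of $L$ identical stable queues. A qubit leaving copy $n$ goes directly to $d$. The network is feed-forward, and it is stable for small $\varepsilon$.

By Theorem 1, the time spent in a line is a sum of $L$ i.i.d. exponential variables. As $L\to\infty$, the contribution of the routes that use a line therefore vanishes from both $C_s$ and $C_s^\perp$. The remaining routes cross all $n$ copies, and their waiting times do not depend on $L$. Their common factor $\varepsilon^{n-1}$ cancels in the ratio.

Now let $\varepsilon\to0$, using the continuity noted in Appendix VI-D. At $\varepsilon=0$ the copies are independent and stationary, and the tagged qubit enters each at a time independent of that copy. The times it spends in the copies are then independent, so the ratio tends to $c^n>A$. It suffices to take $\varepsilon$ small and then $L$ large. ∎
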